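# Knot placement in the ridgeless limit of piecewise exponential proportional hazards models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the location of the knots matters in an overparametrized piecewise exponential model. The design is Gaussian, the ratio $p/n$ lies above the interpolation threshold, and the ridge strength $\eta$ tends to zero at an arbitrary rate. We prove that the rescaled estimator approaches the minimum norm interpolator of an increasing transformation of the observed times. The transformation solves a convex problem governed by $\kappa=\lim \ell\sqrt\eta$, where $\ell$ is the number of intervals. If $\kappa=\infty$, all knot distributions give the Cox estimator. If $0<\kappa<\infty$, any two distinct knot distributions give different directions, although the mesh tends to zero. Without censoring, and for every finite $\kappa$, moving the knots can push the test concordance index down towards $1/2$ or strictly above that of the Cox estimator.

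## 1. INTRODUCTION

The piecewise exponential model [1] is a standard substitute for Cox regression. It describes the baseline hazard by a few constants, one for each interval between user chosen knots. For spline models the usual advice is that the number of knots matters much more than their location [2]. With many knots one expects to recover the Cox estimator wherever they are placed.

When the number of covariates $p$ is proportional to the sample size $n$, Cox regression has been analysed by the replica method [3, 4]. Zhang, Zhou and Ye [5] located a phase transition beyond which the unpenalized estimator does not exist. The work closest to ours is that of Massa [6], who obtained the exact asymptotics of the ridge penalized piecewise exponential model with the knots and penalties held fixed.

Beyond the phase transition the estimator diverges as the penalty is removed. In least squares the ridgeless limit is the minimum norm interpolator [7]. In classification it is the maximum margin direction [8, 9]. For neural versions of the Cox and piecewise constant hazard losses, Liu, Cai and Li [10] show that the infimum is reached only as the norm diverges. We know of no earlier description of the ridgeless piecewise exponential estimator, or of its dependence on the knots.

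In this manuscript we give that description. We allow censoring, misspecification, any number $\ell=o(n)$ of intervals, and any rate $\eta\to0$. The usual advice turns out to be correct exactly when $\ell^2\eta\to\infty$. For example, a fixed Gaussian prior on the coefficients corresponds to $\eta\propto1/n$ and requires $\ell\gg\sqrt n$.

Section 2 fixes the notation, Section 3 states the results and Section 4 outlines the main proof. Section 5 treats the concordance index and Section 6 concludes. Complete proofs are in the appendices.

## 2. SETTING

We use the data model of [6]. The covariates are $\mathbf X\sim\mathcal N(0,I_p)$, and the failure time $Y$ has a conditional density $f_0(\cdot|\mathbf X'\beta_0)$, with $\theta=\|\beta_0\|$ fixed. The censoring time $C$ is independent of $(Y,\mathbf X)$. We observe $n$ independent copies of $\mathbf X$, $T=\min\{Y,C\}$ and $\Delta=\mathbf 1[Y<C]$.

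Let $e=\beta_0/\theta$, or any unit vector if $\theta=0$, and set
$$Z=\mathbf X'e,\qquad w(b)=e'b,\qquad v(b)=\|b-w(b)e\| .$$

Given knots $0=\tau_0<\dots<\tau_\ell=t_\infty$, the fitted baseline hazard is $\lambda(t|\omega)=e^{\omega_k}$ on $(\tau_{k-1},\tau_k]$, and $\Lambda(t|\omega)$ is its integral. For $\eta,\alpha>0$, the estimator $(\hat\omega_n,\hat\beta_n)$ minimizes
$$\mathfrak L_n(\omega,\beta)=\frac1n\sum_{i=1}^n\Big\{\Lambda(T_i|\omega)e^{\mathbf X_i'\beta}-\Delta_i\mathbf X_i'\beta-\Delta_i\log\lambda(T_i|\omega)\Big\}+\frac\eta2\|\beta\|^2+\frac\alpha2\|\omega\|^2 .$$

We assume the following throughout.

- **(A1)** $T$ takes values in $(0,t_\infty]$, with $t_\infty<\infty$, and has no atom except possibly at $t_\infty$. The function $f_T(t)=P[T\in dt,\Delta=1]/dt$ is bounded, continuous and positive on $(0,t_\infty)$.
- **(A2)** $\tau_k=G^{-1}(k/\ell)$, where the *knot distribution* $G:[0,t_\infty]\to[0,1]$ is a $C^1$ bijection with $G'>0$.
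- **(A3)** $p/n\to\zeta\in(0,\infty)$, $\eta\to0$, $\alpha\ell/\eta\to0$ and $\ell\sqrt\eta\to\kappa\in[0,\infty]$. Either $\ell\ge2$ is fixed, or $\ell\to\infty$ with $\ell=o(n)$.

The simulation design of [6] satisfies (A1) and (A2). We write $U=G(T)$ and $f(u)=P[U\in du,\Delta=1]/du$. The variable $Q\sim\mathcal N(0,1)$ is independent of the data.

## 3. TECHNICAL RESULTS

Let $\Pi(z)=z$ for a subject with $\Delta=1$, and $\Pi(z)=\max\{z,0\}$ for a subject with $\Delta=0$. On $\mathbb R^n$ it acts subject by subject. The map $|\Pi|$ is sublinear and 1-Lipschitz.

**Definition 1 (Transformations and labels).** If $\ell\to\infty$, let $\mathcal C$ be the cone of nondecreasing, left-continuous $h:(0,1]\to\mathbb R\cup\{\infty\}$ with $\mathbb E[\Pi(h(U))^2]<\infty$. Set $\iota(u)=u$ and $\mu=0$.

If $\ell$ is fixed, restrict $\mathcal C$ to functions constant on each $(\frac{k-1}\ell,\frac k\ell]$. Set $\iota(u)=\lceil\ell u\rceil/\ell$ and $\mu=1/\ell$.

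In both cases the *label* of a subject is $y^h=h(U)+(1-\Delta)\mu$.

**Definition 2 (Cost of a transformation).** For $s>0$ let
$$c(s)=\frac{s}{e^s-1}-\log(1-e^{-s}),\qquad \mathcal E(s)=-sc'(s)=\Big(\frac{s/2}{\sinh(s/2)}\Big)^2,\qquad \mathcal E(0)=1 .$$
Put $c_\kappa(S)=c(S/\kappa)$ for $0<\kappa<\infty$, and $c_\infty(S)=-\log S$. With $h'$ the almost everywhere derivative, define
$$J_\kappa(h)=\int_0^1c_\kappa(h'(u))f(u)\,du\quad(\kappa>0),\qquad J_0(h)=\begin{cases}0&\text{if }h-\iota\text{ is nondecreasing,}\\ \infty&\text{otherwise.}\end{cases}$$

The function $c$ is the entropy of a geometric law, and $\mathcal E$ is Einstein's heat capacity function. The functional $J_\infty$ is the log-Jacobian familiar from transformation models [11].

The limit problem, over $h\in\mathcal C$, $w\in\mathbb R$ and $v\ge0$, is
$$\begin{aligned}&\text{minimize}&&\mathcal L(h,w,v)=\tfrac12(w^2+v^2)+J_\kappa(h)\\ &\text{subject to}&&\Gamma(h,w,v)=\mathbb E\big[\Pi(y^h+wZ+vQ)^2\big]^{1/2}-v\sqrt\zeta\le0 .\end{aligned}\tag{1}$$
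From now on we assume
$$\zeta>\zeta_c:=\inf_{h\in\mathcal C,\,w\in\mathbb R}\mathbb E\big[\Pi(h(U)+wZ+Q)^2\big].\tag{2}$$
For $\ell\to\infty$, this is the population counterpart of the threshold in [5]. Taking $h=0$ and $w=0$ shows that $\zeta_c\le(1+P[\Delta=1])/2$.

The estimator diverges at the rate
$$\sigma=\eta^{-1/2}\ \text{ if }\kappa>0,\qquad \sigma=\ell\log\frac1{\ell^2\eta}\ \text{ if }\kappa=0 .$$

**Theorem 1 (ASYMPTOTICALLY EQUIVALENT INTERPOLATION PROBLEM).** *Problem (1) has a unique solution $(h_\star,w_\star,v_\star)$, and $v_\star>0$. Let $H_\star=h_\star\circ G$. Then*
$$\frac{w(\hat\beta_n)}\sigma\xrightarrow{P}w_\star,\qquad\frac{v(\hat\beta_n)}\sigma\xrightarrow{P}v_\star,\qquad\frac{\log\Lambda(t|\hat\omega_n)}\sigma\xrightarrow{P}H_\star(t)\tag{3}$$
*at every continuity point $t\in(0,t_\infty)$ of $H_\star$. Moreover, the interpolator*
$$b_n^\star=\arg\min\big\{\|b\|:\ \mathbf X_i'b=-H_\star(T_i)\text{ if }\Delta_i=1,\ \ \mathbf X_i'b\le-H_\star(T_i)-\mu\text{ if }\Delta_i=0\big\}$$
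*exists with probability tending to one, and*
$$\|\hat\beta_n/\sigma-b_n^\star\|\xrightarrow{P}0 .\tag{4}$$

**Theorem 2 (SELF-CONSISTENT EQUATIONS).** *Let $R=\Pi(y^{h_\star}+w_\star Z+v_\star Q)$. There is $\nu>0$ such that*
$$\mathbb E[R^2]=\zeta v_\star^2,\qquad \mathbb E[R]=0,\qquad w_\star=-\nu\,\mathbb E[ZR],\qquad v_\star=\nu\big(\zeta v_\star-\mathbb E[QR]\big).\tag{5}$$
*If $\kappa>0$, put $s(t)=H_\star'(t)/(\kappa G'(t))$. Then*
$$f_T(t)\,\mathcal E(s(t))=\nu\,H_\star'(t)\,\mathbb E\big[R\,\mathbf 1[T>t]\big]\quad\text{for almost every }t,\tag{6}$$
$$\eta\|\hat\beta_n\|^2\xrightarrow{P}w_\star^2+v_\star^2=\mathbb E\big[\Delta\,\mathcal E(s(T))\big].\tag{7}$$

For $\kappa=\infty$ the limit in (7) is $P[\Delta=1]$, whatever the signal and the value of $\zeta$. For finite $\kappa>0$ it is strictly smaller. For $\kappa=0$, (3) gives $\eta\|\hat\beta_n\|^2\to0$ in probability.

Let $\hat\beta_n^{\rm Cox}$ minimize the negative log partial likelihood, divided by $n$, plus $\frac\eta2\|\beta\|^2$.

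**Theorem 3 (WHEN THE KNOTS MATTER).** *Let $\ell\to\infty$. Fit the same data with knot distributions $G_1\neq G_2$ and the same $\ell,\eta,\alpha$. Let $\vartheta_n$ be the angle between the two estimates of $\beta_0$.*

1. *If $\kappa=\infty$, then $\vartheta_n\xrightarrow{P}0$.*
2. *If $0<\kappa<\infty$, there is $\epsilon>0$ such that $P[\vartheta_n>\epsilon]\to1$.*
3. *If $\kappa=0$, then for every $G_1$ the conclusion of part 2 holds for some $G_2$.*
4. *Suppose $n^2\eta\to\infty$. For any $G$, we have $\|\hat\beta_n-\hat\beta_n^{\rm Cox}\|/\|\hat\beta_n^{\rm Cox}\|\xrightarrow{P}0$ if and only if $\kappa=\infty$.*

## 4. SKETCH OF THE PROOF OF THEOREM 1

We parametrize the baseline by the increments $s_k=\log\Lambda(\tau_k)-\log\Lambda(\tau_{k-1})$. The loss then splits exactly into two parts. The first measures how far $\mathbf X_i'\beta$ is from interpolating $-\log\Lambda(T_i)$. The second does not involve $\beta$. It charges an event at relative position $x$ in interval $k$ the amount
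$$\varphi(s_k,x)=\log\Big(1+\frac1{x(e^{s_k}-1)}\Big),\qquad\text{with}\qquad\int_0^1\varphi(s,x)\,dx=c(s).\tag{8}$$

The likelihood therefore rewards large increments, while the ridge charges for the norm needed to interpolate them. If $\log\Lambda\approx\eta^{-1/2}h\circ G$, then $s_k\approx h'/(\ell\sqrt\eta)$.

For small increments $c(s)\approx1-\log s$, so the knot density contributes only an additive constant. For large increments $c$ decays exponentially and imposes the same margin at every knot, by the mechanism of [8].

Gordon's inequality [12, 13] turns interpolation into the constraint in (1). We use it to confine all attainable vectors of linear predictors at once, an idea also found in [14]. Matching upper and lower bounds, in the style of $\Gamma$-convergence, then give the joint limit in $n$, $\ell$ and $\eta$.

## 5. DISCRIMINATION WITHOUT CENSORING

In this section $\Delta\equiv1$, $\zeta>\zeta_c=1$ and $\ell\to\infty$. The data follow a proportional hazards model with a continuous, strictly increasing cumulative hazard $\Lambda_0$. Every such model satisfies (A1) on a suitable time scale.

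### 5.1 The concordance index

By Theorem 1, the cosine between $\hat\beta_n$ and $e$ tends to $\rho=w_\star/\sqrt{w_\star^2+v_\star^2}$. The test concordance index therefore tends to
$$\tfrac12+\tfrac12\,\mathbb E\big[\tanh(\theta N_1/\sqrt2)\,{\rm sign}(N_2)\big],$$
where $N_1,N_2$ are standard normal with correlation $\rho$. For $\theta>0$ this increases strictly with $\rho$, and it equals $1/2$ at $\rho=0$.

Let $m(t)=-\mathbb E[Z|T=t]$, and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(f_T)$. For $H=h\circ G$, the constraint in (1) reads
$$\|H\|^2-2w\langle H,m\rangle+w^2\le(\zeta-1)v^2 .$$
The shortest feasible pair $(w,v)$ satisfies
$$w=\frac{\langle H,m\rangle}\zeta,\qquad w^2+v^2=\frac{q(H,H)}{\zeta-1},\qquad q(H,K):=\langle H,K\rangle-\frac{\langle H,m\rangle\langle K,m\rangle}\zeta .\tag{9}$$
Consequently
$$\rho^2=\frac{(\zeta-1)r^2}{\zeta(\zeta-r^2)},\qquad r=\frac{\langle H_\star,m\rangle}{\|H_\star\|}.\tag{10}$$

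Let $\rho_{\max}$ be the value of $\rho$ at $r=\|m\|$. It is the largest value of (10) over all transformations of $T$. It corresponds to $H\propto m$, the optimal transformation in the sense of [15].

### 5.2 Comparison of knot placements

**Theorem 4 (BEST AND WORST KNOTS).** *Let $\theta>0$. For every $\kappa\in[0,\infty)$,*
$$\inf_G\rho(\kappa,G)=0,\qquad\sup_G\rho(\kappa,G)=\rho_{\max}.$$
*For $\kappa=\infty$, the value $\rho$ does not depend on $G$, and $0<\rho<\rho_{\max}$.*

When $n^2\eta\to\infty$, the Cox estimator has the limit belonging to $\kappa=\infty$ (Lemma E.1). So for finite $\kappa$ some knots discriminate strictly better than Cox regression with the same penalty, while others are arbitrarily close to guessing. At $\kappa=0$ the supremum is approached by spacing the knots evenly in a bounded smooth approximation of $m$.

When $\theta=0$, the two extreme regimes are explicit. Let $F$ and $\Phi$ be the distribution functions of $T$ and of a standard normal. Then
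$$H_\star=G-\mathbb E[G(T)]\quad(\kappa=0),\qquad H_\star=\sqrt{\zeta-1}\;\Phi^{-1}\circ F\quad(\kappa=\infty).\tag{11}$$
Up to sign and scale, the first estimator is minimum norm least squares on the centred interval number. The second is minimum norm least squares on normal scores.

## 6. CONCLUSION

Above the interpolation threshold and under a weak ridge, a vanishing mesh does not make the piecewise exponential model equivalent to the Cox model. Equivalence requires $\ell\gg\eta^{-1/2}$. With fewer intervals, the knots determine which transformation of time is interpolated.

The results assume uncorrelated Gaussian covariates and a negligible penalty on $\omega$. Theorem 4 compares estimators at the same vanishing penalty and makes no claim about an optimally tuned ridge. With censoring, problem (1) gives the performance of every $G$, but we have not identified the best one.

## A. CHANGE OF VARIABLES AND LAWS OF LARGE NUMBERS

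From here on $C$ denotes a constant independent of $n$, and $\mathbf X$ is the design matrix. Put $\kappa_n=\ell\sqrt\eta$ and $L=\log(1/\kappa_n^2)$. We have $\sigma\to\infty$. The product $\eta\sigma^2$ equals $1$ if $\kappa>0$, and equals $L^2e^{-L}\le1$ for large $n$ if $\kappa=0$.

Subject $i$ lies in interval $K_i=\lceil\ell U_i\rceil$, at relative position
$$\chi_i=\frac{T_i-\tau_{K_i-1}}{\tau_{K_i}-\tau_{K_i-1}}\in(0,1].$$
Define
$$a_k=\frac{\log\Lambda(\tau_k|\omega)}\sigma,\qquad S_k=\ell(a_k-a_{k-1}),\qquad y_i=\frac{\log\Lambda(T_i|\omega)}\sigma,$$
with $a_0=-\infty$ and $S_1=\infty$. The map $\omega\mapsto a=(a_1,\dots,a_\ell)$ is a homeomorphism onto the strictly increasing vectors. Write $h^n(u)=a_{\lceil\ell u\rceil}$ and $S^n(u)=S_{\lceil\ell u\rceil}$.

Since $\Lambda$ is piecewise linear,
$$\max\{a_{K_i-1},\ a_{K_i}+\sigma^{-1}\log\chi_i\}\le y_i\le a_{K_i}.\tag{12}$$

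Let $D_1(z)=e^z-1-z$ and $D_0(z)=e^z$. With $\varphi$ as in (8), set
$$\varphi_n(S,x)=\begin{cases}\varphi(\sigma S/\ell,x)/(\eta\sigma^2),&\kappa<\infty,\\ \varphi(S/\kappa_n,x)+\log(x/\kappa_n),&\kappa=\infty,\end{cases}\qquad \Psi_n(u,S)=\frac\ell n\sum_{i:K_i=\lceil\ell u\rceil}\Delta_i\varphi_n(S,\chi_i).$$
Both are nonincreasing in $S$. Finally let
$$A_n=\int_0^1\Psi_n(u,S^n(u))\,du,\qquad B_n=\frac1{n\eta\sigma^2}\sum_iD_{\Delta_i}\big(\sigma(\xi_i+y_i)\big),$$
$$F_n(w,v,\xi,a)=\tfrac12(w^2+v^2)+A_n+B_n .$$

**Proposition A.1 (EXACT SPLITTING).** *Up to an additive term that does not depend on $(\omega,b)$,*
$$\frac{\mathfrak L_n(\omega,\sigma b)}{\eta\sigma^2}=F_n\big(w(b),v(b),\mathbf Xb,a\big)+\frac{\alpha\|\omega\|^2}{2\eta\sigma^2}.$$

*Proof.* The loss of subject $i$ equals
$$D_{\Delta_i}\big(\mathbf X_i'\beta+\log\Lambda(T_i)\big)+\Delta_i\Big(1+\log\frac{\Lambda(T_i)}{\lambda(T_i)}\Big).$$
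For $k=K_i$ and $s_k=\sigma S_k/\ell$,
$$\frac{\Lambda(T_i)}{\lambda(T_i)}=(\tau_k-\tau_{k-1})\Big(\chi_i+\frac1{e^{s_k}-1}\Big)=(T_i-\tau_{k-1})\,e^{\varphi(s_k,\chi_i)}.\qquad\square$$

**Lemma A.2 (AVERAGING WITHIN INTERVALS).** *Let $\ell\to\infty$ and $f_n(u)=\frac\ell n\sum_{K_i=\lceil\ell u\rceil}\Delta_i$. In probability, $f_n\to f$ in $L^2(0,1)$, and $n^{-1}\sum_i\Delta_i\log^2\chi_i$ has a finite limit. If $\kappa>0$ and $0<\epsilon<M$, then*
$$\int_0^1\sup_{\epsilon\le S\le M}\big|\Psi_n(u,S)-f(u)c_\kappa(S)\big|\,du\xrightarrow{P}0 .\tag{13}$$
*For fixed $\ell$, the first two claims hold with $f$ replaced by its averages over the intervals.*

*Proof.* Let $\psi_n\to\psi$ in $L^2(0,1)$ and $k=\lceil\ell u\rceil$. The variable $\frac\ell n\sum_{K_i=k}\Delta_i\psi_n(\chi_i)$ has variance at most $C\ell/n$. Its mean is
$$\ell(\tau_k-\tau_{k-1})\int_0^1\psi_n(x)f_T\big(\tau_{k-1}+x(\tau_k-\tau_{k-1})\big)\,dx,$$
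which converges boundedly to $f(u)\int\psi$. The variable therefore converges in $L^2(du\otimes P)$.

Apply this to $\psi_n=1$, to $\psi_n=\log^2$, and to $\psi_n=\varphi_n(S,\cdot)$. The last sequence tends to $\varphi(S/\kappa,\cdot)$ if $\kappa<\infty$, and to $-\log S$ otherwise. Its limit has integral $c_\kappa(S)$ in both cases. Monotonicity in $S$ and a finite grid give (13).

For fixed $\ell$, use the ordinary law of large numbers. $\square$

## B. GAUSSIAN COMPARISON

We use the following form of Gordon's inequality [13, Theorem II.1(i)]. Let $W,g_1,g_2$ have independent standard normal entries. Let $(x,z)$ and $u$ range over compact sets, and let $\psi(x,z,u)$ be continuous. Then
$$P\Big[\min_{x,z}\max_u\{u'Wx+\psi\}<t\Big]\le2P\Big[\min_{x,z}\max_u\{\|x\|g_1'u+\|u\|g_2'x+\psi\}\le t\Big].\tag{14}$$
No convexity is required. The extra variable $z$ is accommodated as in [16], by appending $\epsilon z$ to $x$ and letting $\epsilon\to0$.

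Let $\mathbf Q\sim\mathcal N(0,I_n)$ and $\mathbf g\sim\mathcal N(0,I_{p-1})$ be independent of each other and of the data. Call $(w,v,\xi)$ *admissible* if
$$\|\xi-w\mathbf Z-v\mathbf Q\|\le v\|\mathbf g\| .$$

**Lemma B.1 (ATTAINABLE LINEAR PREDICTORS).** *Let the $\sigma$-compact set $\mathcal D$ and the vector $\bar y$ be determined by $(Z_i,T_i,\Delta_i)_{i\le n}$.*

*(a) $P[\exists b:(w(b),v(b),\mathbf Xb)\in\mathcal D]\le2P[\mathcal D\text{ contains an admissible point}]$.*

*(b) Fix $w\in\mathbb R$ and $v>0$. Except with probability at most $2P[\|\Pi(\bar y+w\mathbf Z+v\mathbf Q)\|\ge v\|\mathbf g\|]$, there is $b$ with $w(b)=w$, $v(b)\le v$ and $\Pi(\mathbf Xb+\bar y)=0$.*

*Proof.* Condition on $(Z_i,T_i,\Delta_i)_i$. Write $\mathbf Xb=w\mathbf Z+Wx$, where $W$ is an independent $n\times(p-1)$ Gaussian matrix and $\|x\|=v(b)$.

(a) Suppose first that $\mathcal D$ is compact. Apply (14) over $(w,\|x\|,\xi)\in\mathcal D$ and $\|u\|\le1$, with $\psi=u'(w\mathbf Z-\xi)$. The value on the left is zero exactly when $b$ exists. The value on the right is
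$$\min_{\mathcal D}\big(\|\xi-w\mathbf Z-v\mathbf Q\|-v\|\mathbf g\|\big)_+ .$$
Let $t\downarrow0$, and then take increasing unions of compact sets.

(b) The map $\Pi$ is the projection onto the cone $\mathcal K=\{u:u_i\ge0\text{ if }\Delta_i=0\}$. If no such $b$ exists, the minimax theorem gives a unit vector $u\in\mathcal K$ with $v\|W'u\|<u'(\bar y+w\mathbf Z)$. Hence
$$\min_{u\in\mathcal K,\|u\|=1}\ \max_{\|x\|=v}\big\{u'Wx-u'(\bar y+w\mathbf Z)\big\}<0 .$$
Apply (14) to $W'$. The comparison value is at least $v\|\mathbf g\|-\|\Pi(\bar y+w\mathbf Z-v\mathbf Q)\|$, and $\mathbf Q$ is symmetric. $\square$

## C. MATCHING BOUNDS FOR THE OPTIMAL VALUE

Let $V$ be the infimum in (1). We first check that it is finite.

For $h\in\mathcal C$, splitting at $|h|=\sqrt M$ gives
$$\int f\,\mathbf 1[h'>M]\le M^{-1/2}\Big(\int f|h|+2\|f\|_\infty\Big).$$
Thus $\int f\log^+h'\le C(1+\int f|h|)$, and $J_\infty$ is well defined. On the feasible set $\int f|h|\le C(|w|+v)$, so $V>-\infty$.

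By (2), there are $h^\circ\in\mathcal C$ and $w^\circ$ with $\mathbb E[\Pi(h^\circ(U)+w^\circ Z+Q)^2]<\zeta$. Adding $t(h^\circ,w^\circ,1)$ to a triple lowers $\Gamma$ by at least a fixed multiple of $t$, and does not increase $J_\kappa$. Starting from $(\iota,0,0)$, we obtain a strictly feasible point of finite cost.

### C.1 Upper bound

**Proposition C.1.** *There is a sequence $\epsilon_n\to0$ such that $F_n\le V+\epsilon_n$ at the estimator, with probability tending to one.*

*Proof.* Take a feasible triple of finite cost. Make it strictly feasible by adding a small multiple of $(h^\circ,w^\circ,1)$.

Write $h=j\iota+\tilde h$, where $j=\mathbf 1[\kappa=0]$ and $\tilde h\in\mathcal C$. Replace $h$ by $(j+\epsilon)\iota+\tilde h^M$, where $\tilde h^M$ is $\tilde h$ clipped at $\pm M$. For small $\epsilon$ and then large $M$, dominated convergence shows that strict feasibility persists and that the cost increases arbitrarily little.

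It thus suffices to treat triples with $\Gamma(h,w,v)<0$, with $h$ bounded, and with $h-(j+\epsilon)\iota$ nondecreasing. Choose $a_k=h(k/\ell)$.

*The term $B_n$.* Put $\bar y_i=y_i$ for events and $\bar y_i=a_{K_i}+\mu+\epsilon'$ for censored subjects. By (12), Lemma A.2 and the almost sure continuity of $h$ at $U$,
$$\frac1n\sum_i\big(\bar y_i-y_i^h-\epsilon'(1-\Delta_i)\big)^2\xrightarrow{P}0 .$$
Take $\epsilon'>0$ small. With probability tending to one, Lemma B.1(b) provides $b$ with $\|b\|^2\le w^2+v^2$ and $\Pi(\mathbf Xb+\bar y)=0$. For this $b$,
$$B_n\le e^{-\sigma(\mu+\epsilon')}/(\eta\sigma^2)\to0 .$$
When $\kappa=0$, the limit uses $\ell(\mu+\epsilon')\ge1$ for large $n$.

*The term $A_n$.* Let $\kappa>0$. Then $S^n\ge\epsilon$ and $S^n\to h'$ almost everywhere. By (13),
$$A_n\le\int\Psi_n(u,S^n\wedge M)\,du\xrightarrow{P}\int f\,c_\kappa(h'\wedge M),$$
and the limit decreases to $J_\kappa(h)$ as $M\to\infty$.

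Let $\kappa=0$. The sub-density of $\chi_i$ on $\{\Delta_i=1\}$ is bounded, and $c(s)\le Cse^{-s}$ for $s\ge1$. Hence
$$\mathbb E[A_n]\le C\,c\big((1+\epsilon)L\big)/(L^2e^{-L})\to0 .$$

*The penalty on $\omega$.* We have
$$\omega_k=\sigma a_k+\log\frac{1-e^{-\sigma S_k/\ell}}{\tau_k-\tau_{k-1}}=\sigma a_k+\log(\ell\wedge\sigma S_k)+O(1).$$
Use $\log^2z\le z$ for $z\ge1$, together with $\sum_{k\ge2}S_k\le C\ell$. This gives $\|\omega\|^2\le C\ell\sigma^2$, so the last term in Proposition A.1 is $O(\alpha\ell/\eta)=o(1)$.

The estimator does at least as well as this competitor, and its own penalty on $\omega$ is nonnegative. $\square$

### C.2 Lower bound

Call a realization *regular* along a subsequence if the following hold:

- the limits of Lemma A.2, for all rational $\epsilon,M$;
- weak convergence of the empirical law of $(U_i,\Delta_i,Z_i,Q_i)$, and uniform convergence of the empirical distribution function of $U_i$;
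- $\|\mathbf Z\|^2/n\to1$, $\|\mathbf Q\|^2/n\to1$ and $\|\mathbf g\|^2/n\to\zeta$.

Every subsequence has a further subsequence along which almost every realization is regular. Therefore events that occur only finitely often on each regular realization have probability tending to zero.

Define
$$\delta_n(\xi,h)=\frac1n\sum_i1\wedge|\Pi(\xi_i+y_i^h)| .$$

**Lemma C.2 (FEASIBILITY).** *On a regular realization, let $(w_n,v_n,\xi^n)$ be admissible, with $(w_n,v_n)\to(w,v)$. If $h$ is nondecreasing and left-continuous and $\delta_n(\xi^n,h)\to0$, then $\Gamma(h,w,v)\le0$.*

*Proof.* For every $M$,
$$M\wedge|\Pi(y_i^h+w_nZ_i+v_nQ_i)|\le|\xi^n_i-w_nZ_i-v_nQ_i|+M\wedge|\Pi(\xi^n_i+y_i^h)| .$$
The root mean square of the right side has limit superior at most $v\sqrt\zeta$. That of the left side converges to its population value, because $h$ is almost surely continuous at $U$. Let $M\to\infty$. $\square$

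**Proposition C.3.** *On a regular realization, let $(w_n,v_n,\xi^n)$ be admissible and let $\sup_nF_n(w_n,v_n,\xi^n,a^n)<\infty$. Then there is a feasible $(h,w,v)$ such that, along a subsequence,*
$$(w_n,v_n)\to(w,v),\qquad h^n\to h\ \text{a.e.},\qquad\delta_n(\xi^n,h)\to0,\qquad\mathcal L(h,w,v)\le\liminf F_n .$$

*Proof.* **Step 1: a priori bounds.** Since $D_\Delta(z)\ge|\Pi(z)|-1$ and $\eta\sigma^2\le1$,
$$\frac1n\sum_i|\Pi(\xi_i+y_i)|\le\frac{1+B_n}\sigma .\tag{15}$$
With admissibility, this gives
$$\Sigma_n:=\frac1n\sum_i|\Pi(y_i)|\le C(|w_n|+v_n)+\frac{1+B_n}\sigma .\tag{16}$$

If $\kappa<\infty$, then $A_n\ge0$. If $\kappa=\infty$, the inequality $x+(e^s-1)^{-1}\ge x/(s\wedge1)$ and $\kappa_n\le\ell$ give
$$\varphi_n(S,x)\ge\log x-\log^+(S\wedge\ell).\tag{17}$$
Let $\pi_n(M)=n^{-1}\#\{i:\Delta_i=1,\ S_{K_i}>M\}$. We claim that
$$\pi_n(M)\le\Sigma_nM^{-1/2}+2\|f_n\|_2M^{-1/4}\qquad(1\le M\le\ell).\tag{18}$$

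The first term bounds the fraction of events with $|y_i|>\sqrt M$. For any other event counted by $\pi_n(M)$, (12) shows that $[a_{K_i-1},a_{K_i}]$ meets $[-\sqrt M,\sqrt M]$. This interval has length greater than $M/\ell$. At most $2\ell/\sqrt M+2\le4\ell/\sqrt M$ intervals have both properties. The Cauchy–Schwarz inequality for $f_n$ gives the second term.

From (17) and (18),
$$A_n\ge-C-\int_1^\ell\pi_n(t)\frac{dt}t\ge-C(1+\Sigma_n).$$
In every case (16) now shows that $w_n$, $v_n$, $B_n$, $\Sigma_n$ and $|A_n|$ are bounded.

**Step 2: compactness.** Fix $u\in(0,1)$. By (12), a positive fraction of the subjects are events with $y_i\ge h^n(u)$. Another positive fraction are events with $y_i\le h^n(u)$. Hence $|h^n(u)|\le C_u\Sigma_n$.

By Helly's theorem, along a subsequence $(w_n,v_n)$ converges and $h^n\to h$ at the continuity points of $h$ in $(0,1)$. We take $h$ left-continuous, so $\liminf a_\ell\ge h(1)$. If $P[U=1]>0$, then also $a_\ell\le C\Sigma_n$, so $h(1)<\infty$.

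**Step 3: feasibility.** Let $\ell\to\infty$ and $\epsilon>0$. By (12), each continuity point of $h$ in $(0,1)$ lies in an open interval on which $|y_i-h(U_i)|<\epsilon$ for all large $n$. Finitely many such intervals cover all but $\epsilon$ of the mass of $U$ in $(0,1)$. Subjects with $U_i=1$ are censored and eventually have $y_i=a_\ell\ge h(1)-\epsilon$. With (15), this gives $\delta_n(\xi^n,h)\to0$.

Let $\ell$ be fixed. By (12), $n^{-1}\sum_i1\wedge|y_i-h(U_i)|\to0$. The fraction of subjects that are censored and have $\xi_i+y_i>-(1-\epsilon)/\ell$ is at most $B_nL^2e^{-\epsilon L}\to0$. With (15) for the events, we again get $\delta_n(\xi^n,h)\to0$.

In both cases Lemma C.2 gives feasibility.

**Step 4: the cost when $\kappa=0$.** Since $\varphi(s,x)\ge e^{-s}$,
$$\int f_n\mathbf 1[S^n\le1-\epsilon]\le A_nL^2e^{-\epsilon L}\to0 .$$
The limit of $f_n$ is positive, so the Lebesgue measure of $\{S^n\le1-\epsilon\}$ tends to zero. As $\epsilon$ is arbitrary, $h-\iota$ is nondecreasing. Thus $J_0(h)=0\le A_n$.

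**Step 5: the cost when $\kappa>0$.** Let $\tilde S^n=(S^n\vee\epsilon)\wedge M$, with $M\ge2$. We show that
$$A_n\ge\int\Psi_n(u,\tilde S^n(u))\,du-\gamma_n(M),\qquad\lim_{M\to\infty}\limsup_n\gamma_n(M)=0 .\tag{19}$$

If $\kappa<\infty$, then $\Psi_n\ge0$. We can take $\gamma_n(M)=\int\Psi_n(u,M)\,du$, whose limit is at most $c(M/\kappa)$.

If $\kappa=\infty$, then $\varphi_n(M,x)\le\log(1/\kappa_n+1/M)\le0$ for large $n$. By (17) and Cauchy–Schwarz we can take
$$\gamma_n(M)=C\pi_n(M)^{1/2}+\pi_n(M)\log M+\int_M^\ell\pi_n(t)\frac{dt}t .$$
The bound (18) then proves (19).

For continuity points $u_1<u_2$ of $h$ in $(0,1)$, we have $\limsup\int_{u_1}^{u_2}S^n\le h(u_2)-h(u_1)$. Hence every weak limit point of $\tilde S^n$ in $L^2(0,1)$ is at most $h'+\epsilon$ almost everywhere.

The function $c_\kappa$ is decreasing. It is convex because $-c'(s)=\mathcal E(s)/s$ decreases. By (13) and weak lower semicontinuity,
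$$\liminf_n\int\Psi_n(u,\tilde S^n(u))\,du\ge\int f\,c_\kappa(h'+\epsilon).$$
Let $M\to\infty$ and then $\epsilon\downarrow0$. This gives $\liminf A_n\ge J_\kappa(h)$. Since $B_n\ge0$, the proof is complete. $\square$

## D. CONVERGENCE OF THE ESTIMATOR

We now prove Theorems 1 and 2.

**Existence.** By Proposition C.1 and Lemma B.1(a), an admissible point with $F_n\le V+\epsilon_n$ exists with probability at least $1/2-o(1)$. This therefore happens infinitely often on some regular realization. Proposition C.3 produces a minimizer of (1).

**Positivity of $v_\star$.** If $v=0$ is feasible, then $h(U)=-wZ$ almost surely on $\{\Delta=1\}$. On this event $(U,Z)$ has a joint density. Hence $w=0$ and $h=0$, which gives $J_\kappa(h)=\infty$.

**Uniqueness.** Problem (1) is convex, and its objective is strictly convex in $(w,v)$. So $(w_\star,v_\star)$ is unique. Every minimizer has $\Gamma=0$, since otherwise $v$ could be lowered.

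Suppose $h_1$ and $h_2$ are both optimal. At their midpoint, the expectation in $\Gamma$ is at most $\zeta v_\star^2-\frac14\int f(h_1-h_2)^2$. The midpoint is also optimal, so $h_1=h_2$.

**Proof of (3).** Fix $\epsilon>0$. Let $\mathcal D_n$ be the set of $(w,v,\xi)$ for which some $a$ satisfies $F_n\le V+\epsilon_n$ and
$$|w-w_\star|+|v-v_\star|+\int_0^11\wedge|h^n-h_\star|+\delta_n(\xi,h_\star)\ge\epsilon .\tag{20}$$
This set is $\sigma$-compact. By Proposition C.3 and uniqueness, it contains an admissible point only finitely often on each regular realization.

Lemma B.1(a) and Proposition C.1 now show that the left side of (20), evaluated at the estimator, tends to zero in probability. Monotonicity and the bounds in (12), applied at time $t$, give (3).

**Proof of Theorem 2.** A strictly feasible point of finite cost exists. By the Lagrange multiplier theorem for convex programs, the solution minimizes $\mathcal L+\bar\nu\,\Gamma$ over $\mathcal C\times\mathbb R\times[0,\infty)$ for some $\bar\nu\ge0$. Since $v_\star>0$, we have $\bar\nu>0$. Put $\nu=\bar\nu/(v_\star\sqrt\zeta)$.

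The function $\Pi(z)^2$ has derivative $2\Pi(z)$. The equality $\Gamma=0$, and differentiation in $w$, in $v$ and along constant shifts of $h$, give (5).

Let $\kappa>0$. In terms of $H=h\circ G$,
$$J_\kappa=\int c_\kappa(H'/G')\,f_T\,dt .\tag{21}$$
Take a bounded $\psi$ with compact support in $(0,t_\infty)$. For small $|\epsilon|$, the function $H_\star+\epsilon\int_0^\cdot\psi H_\star'$ is nondecreasing and has derivative $(1+\epsilon\psi)H_\star'$. Since $0<\mathcal E\le1$, we may differentiate under the integral:
$$-\int\psi\,\mathcal E(s)f_T\,dt+\nu\int\psi\,H_\star'\,\mathbb E\big[R\,\mathbf 1[T>t]\big]\,dt=0 .$$
This is (6).

For $\kappa>0$ we have $\mu=0$, so the feasible set is a cone. Differentiating $\mathcal L(th_\star,tw_\star,tv_\star)$ at $t=1$ gives the identity in (7). The convergence follows from (3).

**Proof of (4).** Let $N_\star^2=w_\star^2+v_\star^2$. At the solution, $\nabla_{w,v}\Gamma=-(w_\star,v_\star)/\bar\nu$. So $(h_\star,tw_\star,tv_\star)$ is strictly feasible for $t$ slightly above $1$. By Lemma B.1(b), $b_n^\star$ exists with probability tending to one, and $\|b_n^\star\|\le N_\star+o_P(1)$.

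Let $\bar b=(\hat\beta_n/\sigma+b_n^\star)/2$. By the proof of (3), there is $\epsilon_n'\to0$ such that $\delta_n(\mathbf X\bar b,h_\star)\le\epsilon_n'$ with probability tending to one.

For $N<N_\star$, consider the set
$$\{(w,v,\xi):\ w^2+v^2\le N^2,\ \delta_n(\xi,h_\star)\le\epsilon_n'\}.$$
If it contained an admissible point infinitely often on a regular realization, Lemma C.2 would give a feasible $(h_\star,w,v)$ of cost below $V$. Hence Lemma B.1(a) gives $\|\bar b\|\ge N_\star-o_P(1)$. Finally,
$$\|\hat\beta_n/\sigma-b_n^\star\|^2=2\|\hat\beta_n/\sigma\|^2+2\|b_n^\star\|^2-4\|\bar b\|^2\le o_P(1).\qquad\square$$

## E. DEPENDENCE ON THE KNOTS

In this appendix $\ell\to\infty$. In terms of $(H,w,v)$, the feasible set is then a cone that does not depend on $G$. By (21), a change of $G$ changes $J_\infty$ only by a constant. So for $\kappa=\infty$, neither $H_\star$ nor $b_n^\star$ depends on $G$.

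**Lemma E.1 (THE COX BENCHMARK).** *If $\eta\to0$ and $n^2\eta\to\infty$, the conclusions of Theorem 1 with $\kappa=\infty$ hold for $\hat\beta_n^{\rm Cox}$ and its Breslow estimator.*

*Proof.* Let $\ell$ now be the number of events, and let $K_i$ be the number of event times not exceeding $T_i$. Let $\Lambda$ be a step function with jumps at the event times, and replace $\lambda(T_i)$ in the loss by the jump at $T_i$. Minimizing over the jumps gives the negative log partial likelihood, up to a constant [17].

Proposition A.1 and (12) then hold with $\alpha=0$, $\chi_i=1$ and $y_i=a_{K_i}$. The $o_P(n)$ subjects with $K_i=0$ are censored and contribute nothing to the loss. In Proposition C.1 we give them the target $\bar y_i=0$.

Take $G(t)=P[T\le t|\Delta=1]$. The constant $\int f_T\log G'$ in (21) is finite. We have $f\equiv P[\Delta=1]$, $f_n\equiv\ell/n$, $\Psi_n=\frac\ell n\varphi_n(S,1)$ and $\kappa_n\to\infty$, so Lemma A.2 is immediate. Moreover, $\max_i|K_i/\ell-U_i|\to0$ almost surely, and $K_i=\ell$ whenever $U_i=1$.

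Apart from the bound on $\|\omega\|$, which is not needed here, Appendices B–D use no other property of the knots. $\square$

### E.1 Proof of Theorem 3

Part 1 follows from (4). The "if" half of part 4 follows from (4) and Lemma E.1. For the converse, $\eta\|\hat\beta_n^{\rm Cox}\|^2\to P[\Delta=1]$, whereas $\eta\|\hat\beta_n\|^2$ has a strictly smaller limit when $\kappa<\infty$.

For parts 2 and 3, index the two solutions by $1$ and $2$, and put $N_j^2=w_j^2+v_j^2$. The interpolators satisfy
$$\|\mathbf X\|_{\rm op}^2\Big\|\frac{b^\star_{n,1}}{N_1}-\frac{b^\star_{n,2}}{N_2}\Big\|^2\ge\sum_i\Delta_i\Big(\frac{H_1(T_i)}{N_1}-\frac{H_2(T_i)}{N_2}\Big)^2 .$$
Also $\|\mathbf X\|_{\rm op}^2\le Cn$ with probability tending to one. By (4), it suffices to show that $H_2$ is not a positive multiple of $H_1$.

*Part 2.* Suppose $H_2=\gamma H_1$, where without loss of generality $\gamma\ge1$. The pair $(w_j,v_j)$ is the shortest one that is feasible with $H_j$. Hence $(w_2,v_2)=\gamma(w_1,v_1)$ and $R_2=\gamma R_1$.

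By (6), the ratio $\mathcal E(s_2)/\mathcal E(s_1)$ is almost everywhere constant. By (7), this constant is $\gamma^2\ge1$. Since $\mathcal E$ is strictly decreasing, $s_2\le s_1$.

Finite cost implies $H_1'>0$ almost everywhere, so $G_2'\ge\gamma G_1'$ almost everywhere. Both derivatives integrate to one. Therefore $G_1=G_2$, a contradiction.

*Part 3.* Since $0\le G\le1$, the feasible point constructed at the start of Appendix C bounds $N_\star$ uniformly in $G$. It therefore also bounds $\int f_T|H_\star|$. So $H_2=\gamma H_1$ forces $\gamma\le C$, with $C$ independent of $G_2$.

Since $H_2-G_2$ is nondecreasing, the increments of $G_2$ are then at most $C$ times those of $H_1$. This fails if $G_2$ is sufficiently concentrated near a continuity point of $H_1$. $\square$

### E.2 Proof of Theorem 4 and of (11)

Given $T=t$, the density of $Z$ is proportional to $\exp\{-z^2/2+\theta z-\Lambda_0(t)e^{\theta z}\}$. For $\theta>0$, both $m$ and $F$ are therefore $C^1$ functions of $\Lambda_0\in[0,\infty)$ with positive derivatives. In particular, $m$ is strictly increasing and $m'/f_T$ is bounded near $t=0$. Also $\mathbb E[m(T)]=0$ and $\|m\|\le1$.

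**The case $\kappa=\infty$.** Both $H_\star$ and $m$ are strictly increasing, so $r>0$.

If $r=\|m\|$, then $H_\star$ and $\mathbb E[R|T]$ are multiples of $m$. Equation (6) then says that
$$\frac{m'(t)}{f_T(t)}\,\mathbb E\big[m(T)\mathbf 1[T>t]\big]$$
is a nonzero constant. But it tends to zero as $t\to0$. Hence $0<\rho<\rho_{\max}$.

**The case $\kappa=0$.** Let $\bar G=G-\mathbb E[G(T)]$, and write $H_\star=\bar G+K$ with $K$ nondecreasing. By (9), $q(H_\star,H_\star)\le q(\bar G,\bar G)$. Therefore
$$(1-1/\zeta)\|K\|^2\le q(K,K)\le-2q(\bar G,K).$$
Nondecreasing functions of $T$ have nonnegative covariance. Thus $\langle\bar G,K\rangle\ge0$ and $q(m,K)=(1-\|m\|^2/\zeta)\langle m,K\rangle\ge0$. These two facts give, for every $\gamma\ge0$,
$$\|K\|\le\frac{2\langle\bar G,m\rangle}{\zeta-1},\qquad\|K\|\le\frac{2\zeta}{\zeta-1}\|\bar G-\gamma m\| .\tag{22}$$

Let $G$ approximate $\mathbf 1[\,\cdot>t]$ in $L^2(f_T)$, and then let $t\to0$. Then $\langle\bar G,m\rangle/\|\bar G\|\to0$, and the first bound gives $r\to0$.

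Next approximate $m$ in $L^2(f_T)$ by $C^1$ functions on $[0,t_\infty]$ with positive derivative, and rescale them to distribution functions. Then $\|\bar G-\gamma m\|/\gamma\to0$ for suitable $\gamma$, and the second bound gives $r\to\|m\|$.

**The case $0<\kappa<\infty$.** Always $0\le\rho\le\rho_{\max}$. It therefore suffices to show that each $\rho(0,G)$ is a limit of values $\rho(\kappa,\tilde G)$.

First, $\rho(\kappa_j,G)\to\rho(0,G)$ whenever $\kappa_j\downarrow0$. To see this, take $\ell=\lfloor\sqrt n\rfloor$, $\eta=(\kappa_{j_n}/\ell)^2$ and $\alpha=\eta/\ell^2$, with $j_n\to\infty$ slowly enough. By Theorem 1, the cosine between $\hat\beta_n$ and $e$ is within $o_P(1)$ of both $\rho(\kappa_{j_n},G)$ and $\rho(0,G)$.

Second, we can lower the effective $\kappa$ by packing most knots into a short interval. Fix $\epsilon\in(0,1)$ and a $C^1$ distribution function $B$ supported on $[0,1]$. Put
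$$G_\delta(t)=\epsilon G(t)+(1-\epsilon)B(t/\delta).$$
Since $|sc'(s)|\le1$, the costs (21) for $(\kappa,G_\delta)$ and $(\epsilon\kappa,G)$ differ, uniformly in $H$, by at most
$$\int_0^\delta f_T\log\frac{G_\delta'}{\epsilon G'}\,dt=O\big(\delta\log(1/\delta)\big).$$
Strong convexity in $(w,v)$ gives $\rho(\kappa,G_\delta)\to\rho(\epsilon\kappa,G)$ as $\delta\to0$. Letting $\epsilon\to0$ completes the proof of Theorem 4.

**Proof of (11).** For $\theta=0$ we have $m=0$. At $\kappa=0$, (22) gives $K=0$.

At $\kappa=\infty$, write $H(T)=\sqrt{\zeta-1}\,\psi(N)$ with $N=\Phi^{-1}(F(T))$. Up to a constant, the objective is $\frac12\mathbb E[\psi(N)^2]-\mathbb E[\log\psi'(N)]$. As in [18], use $\log\psi'\le\psi'-1$ and $\mathbb E[\psi'(N)]\le\mathbb E[N\psi(N)]$. The objective is then at least
$$\tfrac12+\tfrac12\,\mathbb E\big[(\psi(N)-N)^2\big],$$
and it equals $\frac12$ at $\psi(N)=N$. $\square$
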